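\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Layer-Wise Convex Training Learns Deep Message-Passing Networks\\ from a Single Smoothed Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

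\begin{document}
\maketitle

\begin{abstract}
Convexified graph neural networks (GNNs) are made deep greedily: one solves a convex program for a layer, freezes the layer, and moves on. Every program is solved optimally, but this does not relate the final model to the best deep GNN. We prove a depth-wide guarantee under the assumption that the weights connecting the target's hidden units to its output carry a small random perturbation. The graph distribution, the norm-bounded hidden weights and the label noise are arbitrary, and one binary label per node is enough. For Lipschitz message-passing networks of any fixed depth, greedy training with convex one-hidden-layer blocks reaches the risk of the target with polynomial width and sample size, both independent of the number of nodes. These convex programs are exponentially large in general. For linear message passing along paths of edge types or feature gates, a class that contains the staircase functions, we also bound the running time: polynomial-size models of depth $L$ are learned under every distribution in time $\exp(\tilde O(L^{2/3}))$. Kernel methods need $\exp(\Omega(L))$ samples on this class, and its statistical query complexity is $\exp(\Omega(L))$ once the perturbation is removed. The proofs rest on two properties of a smoothed group Lasso. Its active features span every perturbed unit within its reach, and a random sample of them reveals so little about the perturbation that the same label can be used again at the next layer.
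\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Message-passing GNNs are trained by minimizing a non-convex loss. Following the convexified convolutional networks of Zhang et al.\ (2017), Cohen et al.\ (2026) proposed replacing this problem by a sequence of convex programs, one for each layer. Their generalization analysis concerns a single trained layer. Repeating it at every layer only compares that layer with the best one that could be placed on its frozen inputs, and those inputs may already have lost what the deeper layers need. They leave a bound for the whole depth as an open problem.

The difficulty is that a greedy layer sees only the final label. It has no reason to keep a feature that becomes useful two layers later. Even a feature that does contribute to the label may be discarded, because under a general distribution many other features can explain the same contribution.

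In this paper, we show that \textbf{\textit{layer-wise convex training competes with the deep target once the target's readout is perturbed}}. We consider networks whose output is a linear function of the units of all layers, as in jumping-knowledge architectures (Xu et al., 2018). An adversary chooses the network, the distribution of graphs and any misspecification. Each readout weight then receives independent noise of size $\delta$, which may be inverse polynomial. The learner observes one noisy label per node and nothing about the intermediate layers.

Each stage of our procedure (1) fits the label by a convex program with a smoothed nuclear norm penalty, (2) samples features with intensities given by the solution, and (3) freezes these features and discards the fit. The analysis follows the label along the line obtained by varying the readout weight of one hidden unit $h$. If the program can represent $h$, then its residual stays almost orthogonal to $h$ along the whole line. This forces $h$ into the span of the active features at most points of the line, however correlated the features are.

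That argument requires the program to stay fixed along the line. Beyond the first layer it does not, since its inputs were trained on the same label. We overcome this by showing that the features sampled at a stage reveal any readout weight only to a known resolution, which does not depend on their dimension. The next stage works at a finer resolution and uses the randomness that remains.

This gives two results. For Lipschitz message-passing networks, greedy training attains excess risk $\epsilon$ with width and sample size $N^{2^{O(L)}}$, where $L$ is the depth and $N$ is polynomial in the network size, its weights, $1/\delta$ and $1/\epsilon$ (Theorem~\ref{thm:nonlinear}). To our knowledge, this is the first guarantee for greedy layer-wise training, with or without a graph, that holds for all distributions and all hidden weights and uses a single label. It bounds the loss due to greediness and makes no claim of efficient running time. For linear message passing with $M$ operators, we obtain running time $(MN)^{O(L^{2/3})}$, up to a factor depending on the graph size (Theorem~\ref{thm:path}), whereas listing all paths costs $M^L$.

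Finally, we show that subexponential learning in the second setting fails without the perturbation, with a fixed kernel, or with pooled graph-level labels (Theorem~\ref{thm:lower}).

\section{RELATED WORK}
\label{sec:related}

\textbf{Convex Neural Networks.} Zhang et al.\ (2017) and Cohen et al.\ (2026) convexify a layer by a kernel map and a nuclear norm relaxation. Another route lets a one-hidden-layer network use all possible neurons (Bach, 2017). With an entropy penalty, the latter problem describes the limit of noisy gradient descent on a wide layer (Mei et al., 2018). Our nonlinear blocks are a discretized program of this type. Our linear blocks are group Lasso problems, related to the hierarchical kernel learning of Bach (2008), whose recovery guarantees restrict the correlations between features. Our theorems concern Algorithm~\ref{alg:main}, not the particular algorithm of Cohen et al.

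\textbf{Greedy Layer-Wise Training.} Greedy training is old and works well in practice (Bengio et al., 2006; Belilovsky et al., 2019). Huang et al.\ (2018) analyze it under a weak learning condition for each block. Malach and Shalev-Shwartz (2020) analyze tree-structured circuits whose gates correlate with the label, under conditions on the distribution. We derive the required progress from the perturbation alone.

\textbf{Hierarchical Learning.} The idea that lower layers can be learned because they appear in the label comes from work on staircase functions (Abbe et al., 2021) and on deep quadratic networks (Allen-Zhu and Li, 2023). The former concerns unbiased product distributions. The latter needs regular distributions, well-conditioned weights and rapidly decaying readouts. Ren et al.\ (2026) learn hierarchical staircases in polynomial time under the uniform distribution, where distinct candidate features are orthogonal. Daniely (2026) allows arbitrary distributions and polynomial depth, but requires a hierarchy of labels; his application to circuits uses more auxiliary labels per layer than the layer has gates. These running times are better than ours in their settings. None of these results covers one label under an arbitrary distribution.

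\textbf{Smoothed Analysis.} Our model follows Spielman and Teng (2004). Kalai et al.\ (2009) perturb a product distribution, whereas we leave the distribution untouched. Daniely et al.\ (2023) show, under a cryptographic assumption, that perturbing the weights does not make depth-three ReLU networks without skip connections learnable.

\textbf{Borrowed Tools.} The penalty is the hyperbolic entropy of Ghai et al.\ (2020). The link between the derivative of a Lasso fit and its active span is classical (Tibshirani and Taylor, 2012). Varying one random coefficient at a time is the method of isolation lemmas (Beier and V\"ocking, 2006). Our sampling step combines Maurey's empirical method with the exponential mechanism (McSherry and Talwar, 2007). Limiting what earlier stages reveal is the principle of adaptive data analysis (Dwork et al., 2015), which we apply to the target's weights.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-ones vector. For $u\in\R^n$, let $\|u\|_n^2=\frac1n\sum_i u_i^2$. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$, and $\Psi^*$ is the adjoint of $\Psi$. The letter $C$ and all $O(\cdot)$ bounds denote absolute constants.

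\section{PRELIMINARIES}
\label{sec:prelim}

An input $\cG$ is a graph on $n$ nodes together with its features and shift operators. A \textit{unit} is a map $\cG\mapsto h(\cG)\in\R^n$. We consider two classes of target networks. Each has depth $L$ and hidden units $h_1,\dots,h_s$ with $\|h_j(\cG)\|_n\le1$, where $s\ge L$. Throughout, $R\ge1$.

\textbf{Path Models.} The input provides matrices $\cS_1,\dots,\cS_M\in\R^{n\times n}$ of spectral norm at most one. They may be shift operators of different edge types, or diagonal gates that multiply by a node feature. For a word $a=(a_1,\dots,a_\ell)$ over $[M]$, put $\cS_a=\cS_{a_\ell}\cdots\cS_{a_1}$. A path model is a set of $s$ nonempty words of length at most $L$ that is closed under taking nonempty prefixes. Its units are the signals $\cS_a\one$. This describes meta-path features on heterogeneous graphs (Yun et al., 2019). For $n=1$ it includes decision trees and staircase functions such as $x_3+x_3x_8+x_3x_8x_1$.

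\textbf{Lipschitz Message-Passing Networks.} Let $\cX_0\in[-1,1]^{n\times F}$ be the node features. Fix an update rule $\phi$, known to the learner, with values in $[-1,1]^n$ and
\begin{equation}
\label{eq:lip}
\|\phi(\cG;u_0,\dots,u_K)-\phi(\cG;u_0',\dots,u_K')\|_n\le\sum_{k=0}^K\|u_k-u_k'\|_n .
\end{equation}
The units of layer $\ell$ form the columns of $\cX_\ell$, and each has the form
\begin{equation}
\label{eq:unit}
h=\phi(\cG;u_0,\dots,u_K),\qquad u_k=[\one,\cX_{\ell-1}]\,\mathbf{a}_k,\qquad \sum_{k=0}^K\|\mathbf{a}_k\|_1\le R .
\end{equation}
Graph convolutional networks correspond to $\phi=\sigma(\sum_k\cS^ku_k)$, with $\|\cS\|_2\le1$ and a $1$-Lipschitz $\sigma:\R\to[-1,1]$. A ReLU network with bounded activations takes this form after rescaling, with the ReLU clipped at one. Any other bounded Lipschitz rule is covered by absorbing its Lipschitz constant into $R$.

\subsection{Training with a Smoothed Label}
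\label{sec:model}

Let $\delta,\epsilon\in(0,1]$. First, a distribution of inputs, a target network and an arbitrary function $b(\cG)\in\R^n$ are fixed. Then $\Delta$ is drawn once, uniformly from $[-\delta,\delta]^s$. The node labels $y\in[-1,1]^n$ have any conditional law with
\begin{equation}
\label{eq:model}
\E[y\mid\cG,\Delta]=\mu_\Delta(\cG):=b(\cG)+\sum_{j=1}^s\Delta_jh_j(\cG).
\end{equation}
In particular, we assume $\mu_\Delta\in[-1,1]^n$ for all $\Delta$. Labels may be binary, and they may be dependent within a graph. The learner receives $m$ examples, independent given $\Delta$, and knows only the size parameters. Define
\[
\cR(f)=\E\big[\|f(\cG)-y\|_n^2\mid\Delta\big],\qquad
\OPT=\min_{\|c\|_\infty\le R}\cR\Big(\sum_{j}c_jh_j\Big).
\]

\begin{remark}
If $b$ is itself a readout of the target, with weights of magnitude at most $R-\delta$, then $\OPT$ is the Bayes risk. Our bounds then compare the learner with the best GNN of any size. The unperturbed readout may use the last layer only.
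\end{remark}

We identify a unit with its values on the training set, an element of $\cH=(\R^n)^m$. This space carries the norm $\|u\|^2=\frac1m\sum_{i}\|u^{(i)}\|_n^2$ and the corresponding inner product.

\section{LAYER-WISE CONVEXIFICATION}
\label{sec:main}

We first study a single convex program (Section~\ref{sec:one}). We then specify it for linear and nonlinear networks (Sections~\ref{sec:linear} and~\ref{sec:nonlinear}), stack the programs (Section~\ref{sec:alg}), and state the guarantees (Section~\ref{sec:thms}).

\subsection{The Convex Program of One Layer}
\label{sec:one}

A \textit{dictionary} is a finite family of linear maps $\Psi_a:\R^{d_a}\to\cH$, $a\in\cA$, of operator norm at most one. Given $\beta>0$, we fit the label by
\[
\min_{(c_a)}\ \frac12\Big\|y-\sum_a\Psi_ac_a\Big\|^2+\sum_a\Omega(\|c_a\|_2),
\]
where $\Omega$ is the convex conjugate of $x\mapsto\cosh(\beta x)/|\cA|$. The penalty is a smooth substitute for $\sum_a\|c_a\|_2$, which is the nuclear norm of the block-diagonal matrix with blocks $c_a$. We work with the dual program, whose solution is the residual:
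\begin{equation}
\label{eq:dual}
r=\argmin_{r'\in\cH}\ \frac12\|r'-y\|^2+\Phi(r'),\qquad
\Phi(r')=\frac1{|\cA|}\sum_a\cosh\big(\beta\|\Psi_a^*r'\|_2\big).
\end{equation}
Define the \textit{intensity} of $a$ and the \textit{cost} of $h\in\cH$ by
\[
\Gamma_a=\frac{\beta^2}{|\cA|}\cosh\big(\beta\|\Psi_a^*r\|_2\big),\qquad
Q(h)=\min_{(c_a)}\ \Big\|h-\sum_a\Psi_ac_a\Big\|^2+\sum_a\frac{\|c_a\|_2^2}{\Gamma_a}.
\]
Thus $Q(h)$ is small when $h$ is close to the span of features of high intensity. Appendix~\ref{app:one} proves the next two lemmas.

\begin{lemma}
\label{lem:one}
Fix a dictionary and let $\|y\|,\|h\|\le1$. The residual and the intensities are smooth functions of $y$. Let a dot denote their derivative in the direction $h$. Then:
\begin{enumerate}
\item[(a)] $\sum_a\Gamma_a\le\frac32\beta^2$, and $\|\Psi_a^*r\|_2\le\log(3|\cA|)/\beta$ for every $a$;
\item[(b)] $Q(h)\le\langle h,\dot r\rangle$ and $\|\dot r\|^2\le\langle h,\dot r\rangle$;
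\item[(c)] $\sum_a\dot\Gamma_a^2/\Gamma_a\le\beta^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:sample}
Let $(c_a)$ attain $Q(h)$, and let $\xi_a$ be independent Poisson variables with means $\Gamma_a$. Then
\[
\E\Big\|h-\sum_a\xi_a\Psi_a\frac{c_a}{\Gamma_a}\Big\|^2\le Q(h)
\qquad\text{and}\qquad
\E\sum_a\xi_a\Big\|\frac{c_a}{\Gamma_a}\Big\|_2^2\le Q(h).
\]
\end{lemma}

The sum in Lemma~\ref{lem:one}(c) is the Fisher information that the entire sample $(\xi_a)$ carries about the coefficient of $h$. The bound has no factor for the number of sampled features or for their dimensions $d_a$.

\subsection{\textit{Linear} Message Passing}
\label{sec:linear}

The learner's units are called \textit{channels}, and $\cZ_\ell$ denotes the channels produced at stage $\ell$. In both settings we put $\epsilon'=\epsilon/(8sR)$.

For path models, choose a block length $B\in[L]$ and use $J=\lceil L/B\rceil$ stages, starting from $\cZ_0=\{\one\}$. The index set $\cA$ consists of all words of length between $1$ and $B$. At stage $\ell$, the map $\Psi_a$ is an isometry onto $\spn\{\cS_az:z\in\cZ_{\ell-1}\}\subseteq\cH$. Selecting $a$ produces the channels $\cS_az$ for all $z\in\cZ_{\ell-1}$. We set
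\[
\eta=\frac{\epsilon'^2}{2L},\qquad \kappa_\ell=\log(3BM^B).
\]

\subsection{\textit{Nonlinear} Message Passing}
\label{sec:nonlinear}

For Lipschitz networks, use $J=L$ stages, starting from $\cZ_0=\cX_0$. Let $P_0=F$, and let $P_\ell$ be the width limit defined in \eqref{eq:schedule} below. We set
\[
\eta=\frac{\epsilon'^2}{7(4R^2)^L},\qquad
p_\ell=(K+1)(P_{\ell-1}+1),\qquad
\kappa_\ell=\log3+p_\ell\log\frac{3Rp_\ell}{\sqrt\eta}.
\]
At stage $\ell$, the set $\cA$ consists of all weight tuples $a=(\mathbf{w}_0,\dots,\mathbf{w}_K)$ with entries in $[-R,R]\cap(\sqrt\eta/p_\ell)\mathbb{Z}$. Each defines a neuron
\[
z_a=\phi\big(\cG;[\one,\cZ_{\ell-1}]\mathbf{w}_0,\dots,[\one,\cZ_{\ell-1}]\mathbf{w}_K\big),
\]
and $\Psi_ac=c\,z_a$ for $c\in\R$. Selecting $a$ produces the channel $z_a$, and repeated selections produce copies of it.

\subsection{The Algorithm for Learning Multi-Layer Networks}
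\label{sec:alg}

In both settings $\log(3|\cA|)\le\kappa_\ell$ at stage $\ell$. Algorithm~\ref{alg:main} uses the deterministic schedule
\begin{equation}
\label{eq:schedule}
V_\ell=\frac1\delta+\sum_{i<\ell}\beta_i,\qquad
\beta_\ell=\frac{2\kappa_\ell V_\ell}{\eta},\qquad
P_\ell=\Big\lceil\frac{2\beta_\ell^2}{\eta}\Big\rceil .
\end{equation}

\begin{algorithm}[h]
\caption{Layer-Wise Convex Training with One Label}
\label{alg:main}
\textbf{Input:} Training graphs, node labels $y$, initial channels $\cZ_0$
\begin{algorithmic}[1]
\For{$\ell=1,\dots,J$}
\State Form the dictionary from $\cZ_{\ell-1}$ and solve \eqref{eq:dual} with $\beta=\beta_\ell$.
\State Draw independent counts $\xi_a\sim\mathrm{Poisson}(\Gamma_a)$.
\State If $\sum_a\xi_a\le P_\ell$, form $\cZ_\ell$ by selecting each $a$ exactly $\xi_a$ times. Otherwise leave $\cZ_\ell$ empty.
\EndFor
\State Fit $y$ by least squares on the channels of $\cZ_1,\dots,\cZ_J$.
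\end{algorithmic}
\textbf{Output:} The fitted function clipped to $[-1,1]$, denoted by $\hat f$
\end{algorithm}

The number of channels is at most $W=\sum_{\ell=1}^JP_\ell$ for Lipschitz networks, and at most $W=\sum_{\ell=1}^J\prod_{i=1}^\ell P_i$ for path models. The \textit{ideal run} is the loop of Algorithm~\ref{alg:main} executed with $\mu_\Delta$ in place of $y$. The following lemma, proved in Appendix~\ref{app:reuse}, is the main step. It shows that one label serves all stages.

\begin{lemma}
\label{lem:reuse}
Fix the training graphs, a hidden unit $h$ and a stage $\ell$ of the ideal run. Let $f=\Psi_ac$ with $\|c\|_2\le1$ be chosen from the dictionary of that stage, as a function of the counts of the earlier stages. Then the cost at stage $\ell$ satisfies
\[
\E\,Q(h)\le\E\|h-f\|^2+\eta ,
\]
where the expectations are over $\Delta$ and the counts.
\end{lemma}

Label noise is handled by a coupling, given in Appendix~\ref{app:noise}.

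\begin{lemma}
\label{lem:noise}
If $m\ge W^C$, then the actual and ideal runs can be coupled so that they produce the same channels with probability at least $1-\epsilon'$. This remains true if every residual is computed only to within distance $W^{-C}$.
\end{lemma}

\subsection{Generalization Error and Time Complexity}
\label{sec:thms}

The expectations below are over $\Delta$, the training set and the algorithm. Both theorems hold for every input distribution, every $b$ and every label law satisfying \eqref{eq:model}.

\begin{theorem}
\label{thm:nonlinear}
Let the target be a Lipschitz message-passing network of depth $L$, and put $N=2sR(K+1)F/(\delta\epsilon)$. With $m=N^{2^{O(L)}}$ examples, Algorithm~\ref{alg:main} returns a network with $L$ hidden layers and at most $N^{2^{O(L)}}$ channels such that
\[
\E\big[\cR(\hat f)-\OPT\big]\le\epsilon .
\]
\end{theorem}

\begin{theorem}
\label{thm:path}
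Let the target be a path model of depth $L$, and put $N=2sR\log(4M)/(\delta\epsilon)$. For every $B\in[L]$, with $J=\lceil L/B\rceil$, Algorithm~\ref{alg:main} achieves $\E[\cR(\hat f)-\OPT]\le\epsilon$ using $N^{O(J^2)}$ examples and
\[
n^2M^BN^{O(J^2)}
\]
operations in real arithmetic. The time is $n^2MN^{O(L^2)}$ for $B=1$, and it is $n^2(MN)^{O(L^{2/3})}$ for $B=\lceil L^{2/3}\rceil$.
\end{theorem}

\begin{proof}
(\textit{Sketch}) Suppose that the channels of one stage nearly span the corresponding hidden units. Every hidden unit of the next block is then close to an element of the next dictionary. By Lemma~\ref{lem:reuse} it has small cost, and by Lemma~\ref{lem:sample} it is close to the span of the sampled channels. So the final channels nearly span all hidden units, and least squares competes with every readout. A counting argument transfers this to the population. For path models $\kappa_\ell$ is the same at all stages, so $\beta_\ell$ grows geometrically. For nonlinear networks $\kappa_\ell$ grows with the previous width, which gives the exponent $2^{O(L)}$. Appendix~\ref{app:thms} contains the full proof.
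\end{proof}

\begin{remark}
Theorem~\ref{thm:nonlinear} does not follow from the universality of a single block. Already for $n=1$, some networks with two hidden layers and polynomial weights cannot be approximated by one hidden layer of polynomial size and weights (Daniely, 2017). A perturbation with $\delta\le\epsilon/s$ changes such a target by at most $\epsilon$.
\end{remark}

\section{LOWER BOUNDS}
\label{sec:lower}

Standard parity arguments show which ingredients of Theorem~\ref{thm:path} are needed. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $L$ be large and put $D=\binom{2L}{L-2}=2^{\Theta(L)}$. There are an input distribution and $D$ path models with $n=2$, $s=L$, $M=2L+1$, $R=1$ and $\OPT=0$ for which the following hold whenever $\delta\le1/(8L)$.
\begin{enumerate}
\item \textbf{Without perturbation.} If $\delta=0$, a statistical query algorithm with tolerance $D^{-1/3}$ needs $\Omega(D^{1/3})$ queries to reach risk $1/100$.
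\item \textbf{With a fixed kernel.} A predictor in the span of the kernel sections at the training nodes has average risk at least $3/64$ unless $m>D/4$.
\item \textbf{With pooled labels.} If only the mean of the node labels is observed and predicted, the query bound of the first part holds also for $\delta>0$.
\end{enumerate}
\end{theorem}

With $\delta=1/(8L)$ and node labels, Theorem~\ref{thm:path} learns the same family to any constant accuracy in time $2^{O(L^{2/3}\log L)}$.

\section{CONCLUSION}

A small random perturbation of the readout lets a sequence of convex programs learn a deep message-passing network from one label, under any distribution. The results have three limitations. For nonlinear networks, the programs range over exponentially many neurons, and the width is doubly exponential in the depth. For path models, we do not know whether the exponent $L^{2/3}$ can be lowered. Our guarantees also require node-level supervision, so graph classification will need a further assumption, as Theorem~\ref{thm:lower} indicates. The study is theoretical and includes no experiments.

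\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

E. Abbe, E. Boix-Adser\`a, M. Brennan, G. Bresler, and D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. \textit{NeurIPS}, 2021.

Z. Allen-Zhu and Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. \textit{COLT}, 2023.

M. Anthony and P. Bartlett. \textit{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

F. Bach. Exploring large feature spaces with hierarchical multiple kernel learning. \textit{NIPS}, 2008.

F. Bach. Breaking the curse of dimensionality with convex neural networks. \textit{JMLR}, 2017.

R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \textit{SIAM J. Comput.}, 2006.

E. Belilovsky, M. Eickenberg, and E. Oyallon. Greedy layerwise learning can scale to ImageNet. \textit{ICML}, 2019.

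Y. Bengio, P. Lamblin, D. Popovici, and H. Larochelle. Greedy layer-wise training of deep networks. \textit{NIPS}, 2006.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \textit{STOC}, 1994.

S. Boyd and L. Vandenberghe. \textit{Convex Optimization}. Cambridge University Press, 2004.

S. Cohen, N. Agmon, and U. Shaham. Convexified message-passing graph neural networks. \textit{AISTATS}, 2026. arXiv:2505.18289.

A. Daniely. Depth separation for neural networks. \textit{COLT}, 2017.

A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

A. Daniely, N. Srebro, and G. Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. \textit{NeurIPS}, 2023.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. \textit{STOC}, 2015.

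U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. \textit{ALT}, 2020.

F. Huang, J. Ash, J. Langford, and R. Schapire. Learning deep ResNet blocks sequentially using boosting theory. \textit{ICML}, 2018.

A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. \textit{FOCS}, 2009.

E. Malach and S. Shalev-Shwartz. The implications of local correlation on learning some deep functions. \textit{NeurIPS}, 2020.

F. McSherry and K. Talwar. Mechanism design via differential privacy. \textit{FOCS}, 2007.

S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \textit{PNAS}, 2018.

Y. Ren, Z. Wang, and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. \textit{J. ACM}, 2004.

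R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. \textit{Ann. Statist.}, 2012.

K. Xu, C. Li, Y. Tian, T. Sonobe, K. Kawarabayashi, and S. Jegelka. Representation learning on graphs with jumping knowledge networks. \textit{ICML}, 2018.

S. Yun, M. Jeong, R. Kim, J. Kang, and H. Kim. Graph transformer networks. \textit{NeurIPS}, 2019.

Y. Zhang, P. Liang, and M. Wainwright. Convexified convolutional neural networks. \textit{ICML}, 2017.

\endgroup

\appendix

\section{PROPERTIES OF ONE PROGRAM}
\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Write $\varphi_a(r)=\cosh(\beta\|\Psi_a^*r\|_2)$. This function is convex. It is also smooth, being a power series in $\|\Psi_a^*r\|_2^2$. The minimizer of \eqref{eq:dual} is therefore characterized by $y=r+\nabla\Phi(r)$. By the implicit function theorem it is smooth in $y$, and
\begin{equation}
\label{eq:rdot}
(I+H)\dot r=h,\qquad H:=\nabla^2\Phi(r)\succeq0 .
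\end{equation}

(a) Comparing the objective at $r$ and at $0$ gives $\Phi(r)\le\frac12\|y\|^2+1\le\frac32$. Hence $\sum_a\Gamma_a=\beta^2\Phi(r)\le\frac32\beta^2$. Moreover, $\frac12\exp(\beta\|\Psi_a^*r\|_2)\le\varphi_a(r)\le\frac32|\cA|$.

(b) The Hessian of $x\mapsto\cosh\|x\|_2$ has radial eigenvalue $\cosh\|x\|_2$. Its other eigenvalues equal $\sinh\|x\|_2/\|x\|_2\le\cosh\|x\|_2$. Therefore
\[
H\preceq\Sigma:=\sum_a\Gamma_a\Psi_a\Psi_a^* .
\]
The minimization defining $Q(h)$ is a ridge regression, with value $\langle h,(I+\Sigma)^{-1}h\rangle$. It follows that $Q(h)\le\langle h,(I+H)^{-1}h\rangle=\langle h,\dot r\rangle$. By \eqref{eq:rdot} we also have
\begin{equation}
\label{eq:split}
\|\dot r\|^2+\langle\dot r,H\dot r\rangle=\langle h,\dot r\rangle\le\|h\|^2\le1 ,
\end{equation}
which gives the second inequality.

(c) The function $\log\cosh$ is convex and increasing on $[0,\infty)$, so $\log\varphi_a$ is convex. This means that $\langle\nabla\varphi_a,\dot r\rangle^2\le\varphi_a\langle\dot r,\nabla^2\varphi_a\,\dot r\rangle$. Using \eqref{eq:split},
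\[
\sum_a\frac{\dot\Gamma_a^2}{\Gamma_a}
=\frac{\beta^2}{|\cA|}\sum_a\frac{\langle\nabla\varphi_a,\dot r\rangle^2}{\varphi_a}
\le\beta^2\langle\dot r,H\dot r\rangle\le\beta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The variables $\xi_a/\Gamma_a$ are independent, with mean $1$ and variance $1/\Gamma_a$. The first expectation thus equals $\|h-\sum_a\Psi_ac_a\|^2+\sum_a\|\Psi_ac_a\|^2/\Gamma_a$. The second equals $\sum_a\|c_a\|_2^2/\Gamma_a$. Both are at most $Q(h)$.
\end{proof}

\section{REUSING THE LABEL}
\label{app:reuse}

\begin{proof}[Proof of Lemma~\ref{lem:reuse}]
Condition on all coordinates of $\Delta$ except the coefficient $t$ of $h$. The label of the ideal run is then $\mu_0+th$ for a fixed $\mu_0$, and $t$ is uniform on $[-\delta,\delta]$. Let $\cT$ be the list of all counts drawn before stage $\ell$. Let $\pi_t(\cT)$ be its probability given $t$, and let $\E_t$ denote expectation under $\pi_t$. For fixed $\cT$, the dictionaries of stages $1,\dots,\ell$ and the element $f$ do not depend on $t$.

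\textbf{What the earlier stages reveal.} The probability $\pi_t(\cT)$ is a product of Poisson probabilities. With superscripts denoting stages,
\[
\partial_t\log\pi_t(\cT)=\sum_{i<\ell}\ \sum_a\big(\xi_a^{(i)}-\Gamma_a^{(i)}\big)\frac{\dot\Gamma_a^{(i)}}{\Gamma_a^{(i)}} .
\]
Given $t$ and the stages before $i$, the $i$th inner sum has mean zero and variance $\sum_a(\dot\Gamma_a^{(i)})^2/\Gamma_a^{(i)}$. This is at most $\beta_i^2$ by Lemma~\ref{lem:one}(c). Hence
\begin{equation}
\label{eq:score}
\E_t\big|\partial_t\log\pi_t(\cT)\big|\le\sum_{i<\ell}\beta_i .
\end{equation}

\textbf{Averaging along the line.} Let $r(t,\cT)$ be the residual of stage $\ell$, and put $g(t,\cT)=\langle r(t,\cT),f(\cT)\rangle$. Lemma~\ref{lem:one}(a) gives $|g|\le\kappa_\ell/\beta_\ell$. We have
\[
\frac{d}{dt}\E_t\,g=\E_t\,\partial_tg+\E_t\big[g\,\partial_t\log\pi_t\big].
\]
Termwise differentiation is valid because only finitely many dictionaries can occur, their intensities are positive and smooth on $[-\delta,\delta]$, and Poisson laws have exponential moments. The average of the left side over $t$ is a difference of two values of $\E_tg$ divided by $2\delta$, so it is at most $\kappa_\ell/(\beta_\ell\delta)$. Combining this with \eqref{eq:score} and \eqref{eq:schedule},
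\begin{equation}
\label{eq:avg}
\E\,\partial_tg\le\frac{\kappa_\ell}{\beta_\ell}\Big(\frac1\delta+\sum_{i<\ell}\beta_i\Big)=\frac\eta2 .
\end{equation}

\textbf{From the derivative to the cost.} Put $q=\langle h,\dot r\rangle$. By Lemma~\ref{lem:one}(b),
\[
\partial_tg=q-\langle\dot r,h-f\rangle\ge q-\sqrt q\,\|h-f\|\ge\tfrac12q-\tfrac12\|h-f\|^2 .
\]
Since $Q(h)\le q$, inequality \eqref{eq:avg} yields $\E\,Q(h)\le\E\|h-f\|^2+\eta$. It remains to average over the other coordinates of $\Delta$.
\end{proof}

\section{LABEL NOISE AND INEXACT SOLUTIONS}
\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By \eqref{eq:schedule}, each of $J$, $1/\epsilon'$, $\beta_\ell$, $\kappa_\ell$ and $d_a$ is at most $W$. Condition on $\Delta$ and on the training graphs, and put $\zeta=y-\mu_\Delta$. The blocks $\zeta^{(1)},\dots,\zeta^{(m)}\in[-2,2]^n$ are independent and centered.

Fix a dictionary and let $\nu=\max_a\|\Psi_a^*\zeta\|_2$. If $\|v\|\le1$, then $\langle v,\zeta\rangle$ is a sum of independent centered terms bounded by $2\|v^{(i)}\|_n/m$. The squares of these bounds sum to at most $4/m$. Apply Hoeffding's inequality to $v=\Psi_ac$, with $c$ in a $\frac12$-net of the unit sphere of size at most $5^{d_a}$, and take a union bound over $a$ and $c$. This gives
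\begin{equation}
\label{eq:nu}
\E\,\nu\le C\sqrt{W/m}.
\end{equation}

Let $r$ and $r'$ solve \eqref{eq:dual} for $\mu_\Delta$ and $y$, and put $u=\nabla\Phi(r')-\nabla\Phi(r)$. Then $r'-r=\zeta-u$. Convexity gives $\langle u,r'-r\rangle\ge0$, so $\|u\|^2\le\langle u,\zeta\rangle$. Each of the two gradients has the form $\sum_a\Psi_ac_a$ with $\sum_a\|c_a\|_2\le\frac32\beta$, because $\sinh\le\cosh$ and $\Phi\le\frac32$ at both points. Thus $\|u\|^2\le3\beta\nu$, and
\[
\max_a\|\Psi_a^*(r'-r)\|_2\le\theta:=\nu+\sqrt{3\beta\nu}.
\]
Since $|\cosh x-\cosh x'|\le|x-x'|(\cosh x+\cosh x')$, the two families of intensities satisfy
\[
\sum_a|\Gamma_a-\Gamma_a'|\le\beta\theta\sum_a(\Gamma_a+\Gamma_a')\le3\beta^3\theta .
\]
The left side bounds the total variation distance between the two laws of the counts. Moving $r'$ by $\theta'\le1/\beta$ changes every intensity by a factor of at most $e^{\beta\theta'}$, which adds at most $3\beta^3\theta'$.

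Given $\zeta$, couple the two runs maximally at each stage for as long as they agree. The law of the ideal run does not depend on $\zeta$, so \eqref{eq:nu} applies to each of its dictionaries. The probability that the runs ever disagree is at most $\sum_\ell3\beta_\ell^3(\E\,\theta+\theta')$. This is at most $\epsilon'$ when $m\ge W^C$ and $\theta'\le W^{-C}$, for a large enough $C$.
\end{proof}

\section{PROOFS OF THEOREMS \ref{thm:nonlinear} AND \ref{thm:path}}
\label{app:thms}

Let $U\subseteq\cH$ be the span of all channels. We first show, in each setting, that the ideal run satisfies
\begin{equation}
\label{eq:capture}
\E\dist(h_j,U)^2\le\epsilon'^2\qquad\text{for every }j\in[s].
\end{equation}
For this part the training graphs are fixed. By Lemma~\ref{lem:one}(a) and Markov's inequality, a stage exceeds its limit $P_\ell$ with probability at most $\eta$. All approximation errors below are at most $\|h\|^2\le1$, so this event adds at most $\eta$ to their expectations.

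\textbf{Step 1: Lipschitz networks.} For a unit $h$ of layer $\ell$, define
\[
\mathrm{err}(h)=\min_{\|\alpha\|_\infty\le1}\|h-\cZ_\ell\alpha\|^2 .
\]
Let $e_\ell$ be the largest value of $\E\,\mathrm{err}(h)$ in layer $\ell$, so that $e_0=0$.

Take $h$ as in \eqref{eq:unit}, and replace every unit of layer $\ell-1$ by its best approximation $\cZ_{\ell-1}\alpha$. The result is a neuron on $\cZ_{\ell-1}$ whose weights lie in $[-R,R]$. Round these weights toward zero to the grid, and call the resulting neuron $f$. It belongs to the dictionary of stage $\ell$ and is determined by the earlier counts.

By Minkowski's inequality, \eqref{eq:lip} also holds for the norm of $\cH$. There are at most $p_\ell$ weights and every channel has norm at most one, so rounding contributes at most $\sqrt\eta$. Hence
\[
\|h-f\|\le\sum_k\sum_{h'}|\mathbf{a}_{k,h'}|\sqrt{\mathrm{err}(h')}+\sqrt\eta ,
\]
where $h'$ ranges over layer $\ell-1$. Cauchy--Schwarz gives $\E\|h-f\|^2\le2R^2e_{\ell-1}+2\eta$. By Lemma~\ref{lem:reuse}, $\E\,Q(h)\le2R^2e_{\ell-1}+3\eta$.

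Every vector $\alpha$ satisfies $\mathrm{err}(h)\le\|h-\cZ_\ell\alpha\|^2+\|\alpha\|_2^2$, since either $\alpha$ is feasible or the right side exceeds one. Give each copy of $z_a$ the coefficient $c_a/\Gamma_a$. Lemma~\ref{lem:sample} then yields $\E\,\mathrm{err}(h)\le2\,\E\,Q(h)+\eta$. Therefore
\[
e_\ell\le4R^2e_{\ell-1}+7\eta,\qquad\text{and so}\qquad e_\ell\le7\eta(4R^2)^\ell\le\epsilon'^2 .
\]
This proves \eqref{eq:capture}. To bound the width, put $x_\ell=\log\max\{P_\ell,V_{\ell+1},N/\eta\}$. Then $x_0=O(L\log N)$, and \eqref{eq:schedule} gives $x_\ell\le Cx_{\ell-1}$. Thus $W\le N^{2^{O(L)}}$.

\textbf{Step 2: Path models.} Let $e_\ell$ be the largest value of $\E\dist(h,\spn\cZ_\ell)^2$ over the units whose words have length in $((\ell-1)B,\ell B]$, and put $e_0=0$. Such a unit is $h=\cS_ah'$, where $a\in\cA$ and $h'$ belongs to the prefix of length $(\ell-1)B$. For $\ell=1$ we have $h'=\one$.

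Let $f$ be the orthogonal projection of $h$ onto the range of $\Psi_a$. Then $f=\Psi_ac$ with $\|c\|_2=\|f\|\le1$. As $\cS_a$ is a contraction, $\|h-f\|\le\dist(h',\spn\cZ_{\ell-1})$. Lemmas~\ref{lem:reuse} and~\ref{lem:sample} give $e_\ell\le e_{\ell-1}+2\eta$. Hence $e_\ell\le2L\eta=\epsilon'^2$, which proves \eqref{eq:capture}.

Here $\kappa_\ell/\eta\le N^{O(1)}$ and $V_{\ell+1}\le3\kappa_\ell V_\ell/\eta$. Thus $\beta_\ell$ and $P_\ell$ are at most $N^{O(\ell)}$, and $W\le N^{O(J^2)}$.

\textbf{Step 3: Training error.} In both settings take $m=\lceil W^C\rceil$. By \eqref{eq:capture} and Lemma~\ref{lem:noise}, the actual run satisfies $\E\dist(h_j,U)\le2\epsilon'$. Let $f^*=\sum_jc_jh_j$ attain $\OPT$. It depends on $\Delta$ but not on the sample. Clipping does not increase the loss, so
\[
\|\hat f-y\|\le\dist(y,U)\le\min\Big\{1,\ \|f^*-y\|+R\sum_j\dist(h_j,U)\Big\}.
\]
For nonnegative numbers, $x\le\min\{1,x'+x''\}$ implies $x^2\le x'^2+2x''$. Consequently
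\[
\E\|\hat f-y\|^2\le\E\,\OPT+4sR\epsilon'=\E\,\OPT+\epsilon/2 .
\]

\textbf{Step 4: Generalization.} As functions of $\cG$, the channels are determined by the selected indices. Given the earlier stages, stage $\ell$ has at most $(|\cA|+1)^{P_\ell}\le e^{\kappa_\ell P_\ell}$ outcomes. Hence $\hat f$ lies in a union, fixed before sampling, of at most $e^{W^2}$ classes of clipped linear functions of at most $W$ channels. Viewed as functions of a graph and a node, each class has pseudo-dimension at most $W$.

We use the standard fact that a $[-1,1]$-valued class of pseudo-dimension $W$ has empirical $L_1$ covering numbers at most $(C/\gamma)^{CW}$ at every scale $\gamma\le1$ (Anthony and Bartlett, 1999, Chapter 18). The loss is bounded by $4$ and is $4$-Lipschitz. Suppose that only one uniformly random node of each graph is scored. Symmetrization and the covering bound at scale $1/m$ show that the expected supremum of the difference between risk and empirical risk is at most
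\[
C\sqrt{(W\log m+W^2)/m}\le\epsilon/2 .
\]
The loss averaged over all nodes is the conditional expectation of the loss at the random node. By Jensen's inequality the same bound holds for it. Together with Step 3, this gives $\E[\cR(\hat f)-\OPT]\le\epsilon$ and completes the proof of Theorem~\ref{thm:nonlinear}.

\textbf{Step 5: Running time for path models.} Computing all signals $\cS_az$ and their orthonormal bases takes $n^2M^B(mW)^{O(1)}$ operations. On the sublevel set of \eqref{eq:dual} determined by the point $0$, we have $\Phi\le\frac32$. The Hessian of the objective therefore lies between $I$ and $(1+\frac32\beta^2)I$ on that set. Gradient descent with backtracking, started at $0$, reaches accuracy $W^{-C}$ in $O(\beta^2\log W)$ iterations (Boyd and Vandenberghe, 2004, Section 9.3). This accuracy suffices by Lemma~\ref{lem:noise}. Each iteration, the sampling and the final regression take $nM^B(mW)^{O(1)}$ operations. Since $m,W\le N^{O(J^2)}$, Theorem~\ref{thm:path} follows. \qed

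\section{PROOF OF THEOREM \ref{thm:lower}}
\label{app:lower}

Let $x$ be uniform on $\{\pm1\}^{2L}$. Put $\cS_a=x_aI_2$ for $a\le2L$, and $\cS_M=\diag(1,-1)$. For $T\subseteq[2L]$ of size $L-2$, consider the word that starts with $M$, lists $T$, and ends with $M$. The path model consists of its nonempty prefixes. Its last unit is $\chi_T\one$, where $\chi_T=\prod_{a\in T}x_a$. Every other unit is a multiple of $(1,-1)$. Set $b=\frac12\chi_T\one$ and $y=\mu_\Delta$. The perturbation has magnitude at most $1/8$, so the labels are admissible and $\OPT=0$.

In the first and third parts, the learner observes $x$ and $c\chi_T(x)$, where $c\in[3/8,5/8]$ is independent of $T$ and may be revealed. A predictor with risk at most $1/100$ yields, after averaging over the nodes and taking the sign, a classifier for $\chi_T$ with error at most $1/(100c^2)<1/4$. For a class of $D$ pairwise orthogonal Boolean functions, reaching error $1/4$ with tolerance $D^{-1/3}$ requires $\Omega(D^{1/3})$ statistical queries (Blum et al., 1994).

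In the second part, the predictor $f$ lies in a space of dimension at most $2m\le D/2$ that does not depend on $T$. The functions $\chi_T\one$ are orthonormal in the population norm. By Bessel's inequality, their distances $\rho_T$ from this space satisfy $\frac1D\sum_T\rho_T^2\ge\frac12$. The triangle inequality gives $\frac12\rho_T\le\sqrt{\cR(f)}+\frac18$, so $\frac14\rho_T^2\le2\cR(f)+\frac1{32}$. Averaging over $T$ shows that the mean risk is at least $3/64$. \qed

\end{document}
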